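# Weak Ranking Implies Strong Ranking: Boosting General Preferences without a Ranking Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

We study boosting in the general ranking model, where instances are drawn independently and an arbitrary relation says which pairs must be ordered. RankBoost needs a weak ranker for every distribution over pairs, and on a total order of $m$ instances the edge guaranteed for all such distributions is at most $1/(m-1)$. We prove that distributions over instances suffice. If a binary ranker with edge $\gamma$ can be found for every such distribution, then a polynomial-time algorithm combines $O(\log m/(\eta\gamma^2))$ of them into one scoring function that misranks fewer than $\eta m^2$ training pairs. The relation need not be complete or transitive. The number of weak rankers is optimal up to the logarithm, and the generalization bound has the form of the margin bound for ranking, with $\gamma$ in place of the margin. The proof extends the equivalence between AdaBoost and RankBoost beyond the bipartite case, by showing that a ranking edge always yields a classification margin of the same size. Finally, we prove that weak and strong learnability are equivalent for every class of preference relations, with polynomially related sample sizes for partial orders.

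**Keywords:** ranking, weak learnability, AdaBoost, RankBoost, partial orders

## 1. Introduction

Suppose that Noor, who buys books for a library, wants a single list of the new titles, best first. Between some books she has a firm preference, and others she declines to compare. Her assistant can do only one thing. Handed a pile of books, he finds a rule that marks each book "good" or "bad," and on the comparable pairs within that pile his marks agree with Noor slightly more often than they disagree. Can she obtain an accurate list, covering books that neither of them has seen, just by choosing the piles?

For classification, this is the question of Kearns and Valiant (1994), answered by Schapire (1990). We ask it in the ranking model of Rudin and Schapire (2009). There, instances are drawn independently, a truth function declares certain ordered pairs to be "crucial," and the learner must output a scoring function that orders most crucial pairs correctly.

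The standard boosting algorithm for this model, RankBoost (Freund et al., 2003), does not answer the question. It reweights pairs, so it needs a weak ranker that works for every distribution over pairs. This is a demanding requirement. If $m$ books are totally ordered and the weight is spread evenly over neighbors in the order, then every binary ranker has edge at most $1/(m-1)$. On any pile, in contrast, a cut at the median has edge at least $1/2$.

The difficulty with piles is that the booster cannot choose which pairs count. If it mixes two groups of books in order to learn how they compare, it also creates the pairs inside each group, and the assistant may earn his whole edge on those.

We have three main results.

- *A boosting theorem for general ranking:* In Section 3 we show that any fixed positive edge on all distributions over instances can be boosted in polynomial time, for every truth function. We give a generalization bound and a nearly matching lower bound on the number of weak rankers. The output is a decision list of votes; linear combinations provably do not suffice.

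- *A ranking edge is a classification margin:* In Section 4 we show that, when the edge is $\gamma$, every upward closed set of instances can be separated with margin $\gamma$ from the instances beaten by one of its bottom elements. A variant of AdaBoost finds a separator, and repeating this gives the ranking algorithm.

- *An equivalence between weak and strong learnability:* In Section 5 we let the weak learner see only random instances, and let its edge decay arbitrarily as crucial pairs become rare. This condition is necessary and sufficient for learning to rank.

We now discuss earlier work.

In the bipartite case, the crucial pairs join a positive class to a negative class. There are no pairs inside a class, so the difficulty above does not arise. Long and Servedio (2007) showed that a weak bipartite ranker can be boosted, even under noise. Rudin and Schapire (2009) showed that AdaBoost (Freund and Schapire, 1997) and RankBoost minimize each other's objectives once a quantity called the F-skew vanishes, and that an intercept can make it vanish. Ertekin and Rudin (2011) and Gao and Zhou (2015) developed this equivalence further, also for two classes. Our algorithm starts from the same idea, but needs a whole vector of offsets in place of the intercept.

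When preferences come from a numerical rating, one can train a classifier for each cut of the rating scale (Li and Lin, 2007), or for cuts at sampled landmarks (Balcan et al., 2016). Lin and Li (2009) boost ordinal rankers, assuming a cost-sensitive base learner. A general truth function supplies no such scale, and our algorithm has to discover which cuts can be learned.

Other reductions learn a classifier on pairs and sort each test set afterwards (Cohen et al., 1999; Balcan et al., 2008; Ailon and Mohri, 2008). They do not produce a scoring function. Coregliano and Malliaris (2024) study learning a relation from independently drawn instances, with the aim of predicting the relation itself. In ranking, it may be impossible to predict which pairs are crucial and still be easy to order them. Alon et al. (2023) showed that nonlinear aggregation can reduce the number of weak classifiers that boosting needs. We know of no earlier weak-to-strong theorem for general truth functions that assumes an edge only on distributions over instances.

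Section 2 fixes notation, Sections 3 to 5 present the results, and Sections 6 to 8 contain the longer proofs.

## 2. Notation

We follow the model of Rudin and Schapire (2009) and assume measurability throughout. A *truth function* is a map $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ with $\pi(x,x')\pi(x',x)=0$ for all $x,x'$. The pair $(x,x')$ is *crucial* if $\pi(x,x')=1$, meaning that $x$ should be ranked above $x'$. A transitive truth function is a *partial order*.

For a distribution $\mathcal D$ on $\mathcal X$, a scoring function $f:\mathcal X\to\mathbb R$, and independent $x,x'\sim\mathcal D$, define

$$E(\mathcal D):=\mathbb P\{\pi(x,x')=1\},\qquad \operatorname{err}_{\mathcal D}(f):=\mathbb P\{\pi(x,x')=1,\ f(x)\le f(x')\}.$$

The *misranking probability* is $\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}:=\operatorname{err}_{\mathcal D}(f)/E(\mathcal D)$.

Weak rankers are functions $h:\mathcal X\to\{0,1\}$ from a set $\mathcal H$. When $E(\mathcal D)>0$, the *edge* of $h$ is

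$$r_{\mathcal D}(h):=\mathbb E\,[\,h(x)-h(x')\mid\pi(x,x')=1\,].$$

If ties are broken at random, $h$ misranks a random crucial pair with probability $(1-r_{\mathcal D}(h))/2$.

The training set is $S=(x_1,\dots,x_m)$, with $m\ge2$, and all values $\pi_{ik}:=\pi(x_i,x_k)$ are known. We identify instances with their indices, and functions with their vectors of values on $S$. If $\pi_{ik}=1$ we write $i\to k$ and call $k$ a *successor* of $i$.

**Definition 1** *(Weak ranking assumption) The set $\mathcal H$ has* instance edge $\gamma\in(0,1]$ *on $S$ if, for every distribution $D$ on $S$ with $E(D)>0$, some $h\in\mathcal H$ has $r_D(h)\ge\gamma$. A* call to the weak learner *returns such an $h$ for a given $D$.*

Let $A_{ik}:=\pi_{ik}-\pi_{ki}$, and let $\circ$ denote the entrywise product. We allow unnormalized weight vectors $D\ge0$ and put $E(D):=\sum_{i,k}D_iD_k\pi_{ik}$. A crucial pair $i\to k$ adds $D_iD_k$ to entry $i$ of the vector $D\circ AD$ and subtracts it from entry $k$. Hence

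$$r_D(h)=\frac{(D\circ AD)\cdot h}{E(D)},\qquad \sum_i(D\circ AD)_i=0,\qquad \|D\circ AD\|_1\le2E(D).\tag{1}$$

A positive instance edge forces the graph of crucial pairs to be acyclic. Indeed, a shortest directed cycle has no chords, so the uniform distribution on it has $D\circ AD=0$.

The *ranking margin* $\rho$ is the largest value of $\min_{i\to k}(g_i-g_k)$ over $g\in\operatorname{conv}\mathcal H$. By the minimax theorem, it is the edge available on every distribution over crucial pairs. So if $\rho>0$, then $\mathcal H$ has instance edge $\rho$. However, a directed path with $L$ arcs forces $\rho\le1/L$ for every $\mathcal H$. The following elementary facts show that the instance edge can be far larger.

**Proposition 2** *(Examples with a large instance edge)*

*(i) Let $\pi(x,x')=\mathbf 1_{[y(x)>y(x')]}$ for a rating $y$. Suppose that for each cut of the rating scale, some $g\in\operatorname{conv}\mathcal H$ has $g_i-g_k\ge\theta>0$ for all $i$ above the cut and $k$ below it. Then $\mathcal H$ has instance edge $\theta/2$.*

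*(ii) For every partial order, the indicators of its upward closed sets have instance edge $1/3$.*

## 3. A Boosting Theorem for General Ranking

A *vote of size $t$* is a classifier $c=\mathbf 1_{[h_1+\dots+h_t\ge\theta]}$, with $h_j\in\mathcal H$ and $\theta\in\{0,\dots,t\}$. A list of votes $c_1,\dots,c_L$ defines the scoring function

$$f(x):=\min\{j:c_j(x)=0\},\tag{2}$$

with $f(x):=L+1$ if there is no such $j$. This is a decision list (Rivest, 1987), in which an instance scores higher the longer it survives. Throughout, let

$$T:=\left\lfloor\frac{8\ln m}{\gamma^2}\right\rfloor+1.$$

Our main theorem is proved in Sections 4 and 7.

**Theorem 3** *(Weak ranking implies strong ranking) Let $\pi$ be any truth function, let $\mathcal H$ have instance edge $\gamma$ on $S$, and let $0<\eta\le1$. There is an algorithm that makes at most $T/\eta$ calls to the weak learner, otherwise runs in time polynomial in $m$ and $1/\gamma$, and outputs a list of at most $1/\eta$ votes of size at most $T$. Its scoring function satisfies, for every $i$,*

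$$\#\{k:\ i\to k,\ f(x_i)\le f(x_k)\}<\eta m.\tag{3}$$

In particular, fewer than $\eta m^2$ crucial pairs are misranked, and $\eta=1/m$ gives a perfect ranking of the training set. A larger $\eta$ gives a short list, and short lists generalize.

**Theorem 4** *(Generalization without a ranking margin) Let $\mathcal H$ be finite, $m\ge4$ and $E(\mathcal D)>0$. Fix $\gamma$, and suppose that $\eta:=\sqrt{T\ln(4|\mathcal H|)/m}\le1$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, if $\mathcal H$ has instance edge $\gamma$ on $S$, then the output of Theorem 3 satisfies*

$$\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}\le\frac1{E(\mathcal D)}\left(28\sqrt{\frac{T\ln(4|\mathcal H|)}m}+\frac{12\ln(1/\delta)}m\right).$$

*If instead each weak ranker is computed by a fixed rule from a sequence of $m_0$ training instances, the same holds with $|\mathcal H|$ replaced by $m^{m_0}$.*

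The leading term has order $E^{-1}\sqrt{\ln|\mathcal H|\ln m/(m\gamma^2)}$. Up to constants and the argument of a logarithm, this is the separable-case bound of Rudin and Schapire (2009, Equation 2), with the ranking margin replaced by the instance edge.

The last sentence of Theorem 4 gives a black-box statement. Suppose that an efficient deterministic algorithm, shown a fixed number of random crucial pairs from any distribution over instances, attains edge $\gamma$ with probability at least $1/2$. We can implement each call by sampling pairs, checking the edge on $S$, and repeating if necessary. We then reach misranking probability $\varepsilon$ in expected time polynomial in $1/\varepsilon$, $1/E$, $1/\gamma$, $\ln(1/\delta)$ and the cost of the weak algorithm.

The size of the list cannot be improved beyond the logarithm, whatever rule is used to combine the weak rankers.

**Theorem 5** *(Lower bound on the number of weak rankers) For every integer $K\ge2$ and rational $\gamma\in(0,1/4]$, there are a finite set $\mathcal X$, a partial order $\pi$, a set $\mathcal H$ with instance edge $\gamma$ on $\mathcal X$, and a distribution with $E\ge1/4$, such that every function of at most $(K-1)/(1024\gamma^2)$ members of $\mathcal H$ has misranking probability at least $1/(4K)$.*

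Two other features of Theorem 3 are also needed: the output is nonlinear, and the weak rankers are binary.

**Proposition 6** *(Two obstructions)*

*(i) There are a total order on four points and a set $\mathcal H$ with instance edge $1/4$ such that every linear combination of $\mathcal H$ misranks a crucial pair.*

*(ii) For each $L\ge2$ there are a partial order and $L$ real-valued rankers with the following properties. On every distribution with $E>0$, one of them has misranking probability at most $1/L$. On the uniform distribution, every function of them has misranking probability at least $1/L$.*

By (i), neither RankBoost nor smooth margin ranking can achieve the conclusion of Theorem 3, however long it runs.

## 4. From a Ranking Edge to a Classification Margin

In this section $\mathcal H$ has instance edge $\gamma$ on $S$. We first reduce ranking to a sequence of classification problems, and then give the algorithm that solves them.

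### 4.1 Building the List from the Bottom

Let $P\subseteq W\subseteq\{1,\dots,m\}$. We call $P$ an *upper set of $W$* if $i\in W$, $k\in P$ and $i\to k$ imply $i\in P$. A *bottom element* of $P$ is a member of $P$ with no successor in $P$.

**Theorem 7** *(A ranking edge is a classification margin) Let $P$ be a nonempty upper set of $W$, each of whose bottom elements has a successor in $W$.*

*(i) There are a bottom element $b$ of $P$ and a function $g\in\operatorname{conv}\mathcal H$ such that $g_i-g_k\ge\gamma$ for all $i\in P$ and all successors $k\in W$ of $b$.*

*(ii) In polynomial time and with at most $T$ calls, one can find a bottom element $b$ and a vote of size at most $T$ that is $1$ on $P$ and $0$ on all successors of $b$ in $W$.*

Most of the pairs $(i,k)$ in (i) need not be crucial. In the bipartite case, with $P$ the positive class, (i) says that the two classes are separated with margin $\gamma$. Such a separation in turn gives instance edge $\gamma$, so the constant in (i) is sharp.

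Call $i\in W$ *heavy in $W$* if it has at least $\eta m$ successors in $W$. An instance that is not heavy can be put at the bottom of $W$ at little cost.

**Lemma 8** *(Peeling) Let $\beta>0$ and start with $W_1=\{1,\dots,m\}$. While $W_j$ has a heavy element, choose a classifier $c_j$ that is $1$ on all heavy elements of $W_j$ and $0$ on at least $\beta m$ elements of $W_j$, and set $W_{j+1}=\{i\in W_j:c_j(x_i)=1\}$. This stops after $L\le1/\beta$ rounds, and the function (2) satisfies (3).*

**Proof** Each round removes at least $\beta m$ elements, so $L\le1/\beta$. Fix $i$ and let $j=f(x_i)$. Every $k$ with $f(x_k)\ge j$ lies in $W_j$. The element $i$ is not heavy in $W_j$, because either $c_j(x_i)=0$ or $j=L+1$. So fewer than $\eta m$ of these $k$ are successors of $i$. ■

**Proof** *(of Theorem 3)* In round $j$, let $P$ consist of the heavy elements of $W_j$ and all elements that have a directed path in $W_j$ to a heavy one. Then $P$ is an upper set of $W_j$, and all its bottom elements are heavy. Theorem 7(ii) supplies a vote that meets the conditions of Lemma 8 with $\beta=\eta$. There are at most $m$ rounds, so the total time is polynomial. ■

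### 4.2 Boosting with Offsets

To prove Theorem 7, we would like to run AdaBoost with $P$ as the positive class. By (1), a weak ranker serves as a weak classifier when AdaBoost's signed weights are proportional to $D\circ AD$ for some $D$. Vectors of this form make up a nonconvex set, and AdaBoost's weights need not lie in it. We therefore add offsets to the training scores, and adjust them until the weights are close to that set.

Number the elements of $W$ by a bijection $o:W\to\{1,\dots,|W|\}$ with $o(i)>o(k)$ whenever $i\to k$. Scan $P$ in increasing order of $o$, and put $i$ into a set $B$ if it has no successor already in $B$. This is the kernel of an acyclic graph (von Neumann and Morgenstern, 1944). It has three properties:

- no crucial pair lies inside $B$;
- every element of $P\setminus B$ has a successor in $B$;
- every bottom element of $P$ is in $B$.

Let $N$ be the set of elements of $W\setminus P$ that are successors of members of $B$, and let $V=P\cup N$. The set $N$ is nonempty, and no arc goes from $N$ to $P$. In the rest of this section, vectors and the matrix $A$ are indexed by $V$.

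For a vector $u$ that is positive on $B$ and zero elsewhere, define

$$z_i(u):=\begin{cases}u_i,&i\in B,\\ (Au)_i=\sum_{b:\,i\to b}u_b-\sum_{b:\,b\to i}u_b,&i\in P\setminus B,\\ -(Au)_i=\sum_{b:\,b\to i}u_b,&i\in N.\end{cases}$$

Call $u$ *admissible* if all $z_i(u)$ are positive. Given also a combination $g$ of weak rankers, put

$$s_i:=g_i+\frac{\ln z_i(u)}m,\qquad F_+:=\sum_{i\in P}e^{-s_i},\qquad F_-:=\sum_{k\in N}e^{s_k},\qquad\Psi(g,u):=\ln(F_+F_-).$$

The product $F_+F_-$ is RankBoost's bipartite objective for the scores $s$, and $2\sqrt{F_+F_-}$ is AdaBoost's objective at the best intercept. The signed weights are

$$q_i:=e^{-s_i}/F_+\quad(i\in P),\qquad q_k:=-e^{s_k}/F_-\quad(k\in N).$$

We give the weak learner weights $D=u+\tau w$, where $\tau$ is small and $w\ge0$ is supported on $V\setminus B$. Since $B$ contains no crucial pair, $u\circ Au=0$. Therefore

$$D\circ AD=\tau J_uw+\tau^2\,w\circ Aw,\qquad\text{where }J_uw:=w\circ Au+u\circ Aw.\tag{4}$$

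The first term is linear in $w$. We define the *skew* as the distance from $q$ to the cone that it generates:

$$\sigma:=\min\{\|q-J_uw\|_1:\ w\ge0,\ w=0\text{ on }B\}.\tag{5}$$

When $B$ is a single point, the offsets reduce to one common intercept, and a vector of signed weights lies in the cone exactly when the two classes have equal total weight. That is Rudin and Schapire's condition that the F-skew vanish. In general there is one balance condition for each element of $B$.

Problem (5) is a linear program. The coefficient of $w_i$ in $\xi\cdot J_uw$ is $\xi_i(Au)_i-(A(\xi\circ u))_i$. So duality gives a vector $\xi\in[-1,1]^V$ with

$$\xi\cdot q=\sigma,\qquad (A(\xi\circ u))_i\ge\xi_i(Au)_i\quad\text{for all }i\in V\setminus B.\tag{6}$$

When the skew is large, $\xi$ is itself well correlated with the labels. The inequalities in (6) allow us to absorb it into the offsets. The algorithm is shown in Figure 1.

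---

1. **Input:** $W$, $P$, a tolerance $\zeta\in(0,1/4]$, a step size $\alpha>0$.
2. **Initialize:** $g=0$, and $u_b=2^{-o(b)}$ for $b\in B$.
3. **Loop while** $F_+F_-\ge1/2$:

   (a) Compute $q$, and solve (5) and (6) for $\sigma$, $w$ and $\xi$.

   (b) *Weak ranker step.* If $\sigma\le\zeta$, call the weak learner on $D=u+\tau w$, normalized, where $\tau=\zeta/\|w\|_1^2$. Receive $h$ and set $g\leftarrow g+\alpha h$.

   (c) *Offset step.* If $\sigma>\zeta$, set $u\leftarrow u+(\zeta/4)\,\xi\circ u$.

4. **Output:** $g$, and a bottom element $b^*$ of $P$ whose weight $u_{b^*}$ is largest among the bottom elements.

Figure 1: Pseudocode for offset boosting.

---

Three lemmas, proved in Section 7, give the analysis. The first two show that each kind of step lowers $\Psi$.

**Lemma 9** *(Progress when the skew is small) If $u$ is admissible and $\sigma\le\zeta$, then $w\ne0$, $E(D)>0$, and the weak ranker step lowers $\Psi$ by at least $\alpha(\gamma-2\zeta)-\alpha^2/4$.*

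**Lemma 10** *(Progress when the skew is large) If $u$ is admissible and $\sigma>\zeta$, then the offset step keeps $u$ admissible and lowers $\Psi$ by at least $\zeta^2/(8m)$.*

The offsets exist only on the training set, so they cannot be part of the output. The third lemma shows that they give almost no help on the successors of $b^*$. There, the decrease in $\Psi$ must come from $g$.

**Lemma 11** *(The offsets can be discarded) The initial $u$ is admissible, and initially $F_+F_-\le m^2/2$. For every $g$ and every admissible $u$, with $b^*$ as in Figure 1,*

$$F_+F_-\ge\tfrac12e^{g_k-g_i}\qquad\text{for all }i\in P\text{ and all successors }k\in W\text{ of }b^*.$$

## 5. An Equivalence between Weak and Strong Learnability

The distributions in Figure 1 may have very small $E(D)$. This is harmless if the weak learner is given the weights, or is given random crucial pairs. A weak learner that sees only random instances, however, might never meet a crucial pair. We now weaken the assumption to cover this case, and obtain a condition that is also necessary.

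Let $\mathcal C$ be a class of truth functions. A *learner* is a deterministic rule that receives independent instances from $\mathcal D$, with all values of $\pi$ among them, and outputs a scoring function.

**Definition 12** *An* $(E_0,\gamma,m_0)$-weak learner *for $\mathcal C$ uses $m_0$ instances and outputs a binary ranker, which has edge at least $\gamma$ with probability at least $1/2$ whenever $\pi\in\mathcal C$ and $E(\mathcal D)\ge E_0$. The class is* weakly learnable *if for every $E_0>0$ it has such a learner, for some $\gamma>0$ and $m_0$. It is* strongly learnable *if for all $\eta,\delta>0$ some learner attains $\operatorname{err}_{\mathcal D}(f)\le\eta$ with probability at least $1-\delta$, for all $\pi\in\mathcal C$ and all $\mathcal D$.*

For $0<\eta\le1$, let

$$\kappa:=\eta\ \text{ for partial orders},\qquad\kappa:=(\eta/4)^{\lceil2/\eta\rceil}\ \text{ for general truth functions}.$$

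**Theorem 13** *(Weak and strong learnability are equivalent) A class of truth functions is weakly learnable if and only if it is strongly learnable. More precisely:*

*(i) A learner that attains $\operatorname{err}_{\mathcal D}(f)\le E_0^2/8$ with probability $3/4$ from $m$ instances yields an $(E_0,\,E_0/4,\,m+O(E_0^{-4}))$-weak learner.*

*(ii) A $(\kappa^3/25,\gamma,m_0)$-weak learner yields a learner that, from $m\ge4$ instances and with probability at least $1-\delta$, attains*

$$\operatorname{err}_{\mathcal D}(f)\le16\eta+O\!\left(\frac{m_0\ln^2m}{\gamma^3\kappa^2m}+\frac{\ln(1/\delta)}m\right).$$

*The implied constants are absolute.*

For partial orders, all losses in both directions are polynomial. The proof of (ii) uses a fixed point theorem, and we make no claim about its running time. Its main step is the following substitute for Theorem 7.

**Lemma 14** *(Peeling with many crucial pairs) Let $\pi$ be acyclic on $S$. Suppose that for every distribution $D$ on $S$ with $E(D)\ge\kappa^3/25$, some $h\in\mathcal H$ has $r_D(h)\ge\gamma$. If $W$ has a heavy element, then some vote of size $\lfloor8\ln(2m)/\gamma^2\rfloor+1$ is $1$ on all heavy elements of $W$ and $0$ on at least $\gamma\kappa^2m/8$ elements of $W$.*

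The threshold $\kappa^3/25$ depends on neither $\gamma$ nor $m$. This is what allows the edge and the sample size of the weak learner to depend arbitrarily on $E_0$.

## 6. Proofs from Sections 2 and 3

**Proof** *(of Proposition 2)* Fix a distribution $D$ with $E(D)>0$.

(i) Let $v=D\circ AD$. Choose a median rating, so that the masses strictly above it and strictly below it are both at most $1/2$. Let $a$ be the larger of these masses. The median rating has mass at least $1-2a$, so

$$E(D)\le\tfrac12\left(1-(1-2a)^2\right)=2a(1-a).$$

For the cut that has mass $a$ on one side, the entries of $v$ above the cut sum to $a(1-a)$. Hence $\sum_i(v_i)_+\ge E(D)/2$.

Since $(AD)_i$ is a nondecreasing function of $y(x_i)$, there is a cut with $v\ge0$ above it and $v\le0$ below it. The entries of $v$ sum to zero, so the function $g$ for this cut has $v\cdot g\ge\theta\sum_i(v_i)_+\ge\theta E(D)/2$. Some $h\in\mathcal H$ does at least as well as $g$.

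(ii) Let $d^\downarrow(i)$ and $d^\uparrow(i)$ be the masses strictly below and strictly above $i$. By transitivity, $U=\{i:d^\downarrow(i)\ge d^\uparrow(i)\}$ is upward closed. For $i\in U$, take a bottom element $b$ of $U$ that equals $i$ or lies below it. The mass below $i$ and outside $U$ is at least $d^\downarrow(b)\ge d^\uparrow(b)\ge d^\uparrow(i)$. Multiply by $D_i$ and sum over $U$. This shows that the pairs leaving $U$ weigh at least as much as the pairs inside $U$. By the symmetric argument, they also weigh at least as much as the pairs inside its complement. So $r_D(\mathbf 1_U)\ge1/3$. ■

Theorem 4 rests on a version for pairs of the compression argument of Littlestone and Warmuth (1986).

**Lemma 15** *(Compression) Fix $\pi$, and fix a rule that builds a scoring function from a sequence of $\ell$ instances and one of $M$ messages. Let $m\ge4$. With probability at least $1-\delta$, every $f$ that is built from training instances and misranks at most $\eta m^2$ training pairs satisfies*

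$$\operatorname{err}_{\mathcal D}(f)\le16\eta+\frac{12\,(\ell\ln m+\ln(M/\delta))}m.$$

**Proof** The bound is trivial if $\ell>m/2$. Otherwise, fix the $\ell$ indices and the message, and condition on the indexed instances. This fixes $f$ and leaves $n\ge m/2$ independent instances. Let $U$ be the number of misranked crucial pairs among these, divided by $n(n-1)$. Put $R=\operatorname{err}_{\mathcal D}(f)$ and $n'=\lfloor n/2\rfloor\ge m/6$.

As in Hoeffding (1963), $U$ is an average, over permutations, of means of $n'$ independent Bernoulli variables with parameter $R$. By convexity,

$$\mathbb E\,e^{-n'U}\le\left(1-(1-e^{-1})R\right)^{n'}\le e^{-n'R/2}.$$

Markov's inequality gives $R\le2U+2t/n'$ except with probability $e^{-t}$. Take $t=\ell\ln m+\ln(M/\delta)$ and a union bound over the $m^\ell M$ choices. Since $n(n-1)\ge m^2/8$, the assumption on $f$ gives $U\le8\eta$. ■

**Proof** *(of Theorem 4)* Pad the list to length $L=\lfloor1/\eta\rfloor$ with votes that are identically $1$. This does not change the ranking. A vote is described by a sequence of $T$ weak rankers, the number of them that it uses, and its threshold. There are at most $|\mathcal H|^T(T+1)^2\le(4|\mathcal H|)^T$ such descriptions. Apply Lemma 15 with $\ell=0$ and $\ln M=LT\ln(4|\mathcal H|)\le\eta m$. For the last statement, apply it with $\ell=LTm_0$ and $M=4^{LT}$. ■

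**Proof** *(of Theorem 5)* We use biased coins, as in the lower bound of Freund (1995), with a separate supply for each cut. Choose a large $n$ for which $(1/2\pm\gamma)n$ are integers. An instance consists of a rating $y\in\{1,\dots,K\}$ and a binary matrix with $K-1$ rows and $n$ columns. Row $t$ must contain exactly $(1/2+\gamma)n$ ones if $y>t$, and exactly $(1/2-\gamma)n$ ones otherwise. Instances are ordered by rating, and the weak rankers are the matrix entries.

The average of row $t$ separates $y>t$ from $y\le t$ by $2\gamma$. By Proposition 2(i), the instance edge is $\gamma$. Draw $y$ uniformly, and then draw the rows independently and uniformly among those allowed. This gives $E=(1-1/K)/2\ge1/4$.

Let $f$ depend on at most $(K-1)/(1024\gamma^2)$ entries. For at least half of the rows $t$, it reads at most $1/(512\gamma^2)$ entries of row $t$. Fix such a $t$. The laws of the matrix given $y=t$ and given $y=t+1$ differ only in row $t$. If $n$ is large enough, the entries read from that row are within total variation distance $1/16$ of independent coins with bias $1/2-\gamma$ or $1/2+\gamma$, respectively. The relative entropy between these two coins is

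$$2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2.$$

By Pinsker's inequality, the two sequences of coins are within distance $1/8$. So the two conditional laws of $f$ are within distance $1/4$.

Two independent draws from one law satisfy $f(x)\le f(x')$ with probability at least $1/2$. Hence a pair with ratings $(t+1,t)$ is misranked with probability at least $1/4$. The misranking probability is therefore at least $\frac{K-1}2\cdot\frac14\big/\binom K2=\frac1{4K}$. ■

**Proof** *(of Proposition 6)* (i) Order four points as $x_1<x_2<x_3<x_4$. Let $\mathcal H$ consist of $h_1=(0,1,1,0)$, $h_2=(0,0,1,1)$ and $h_3=(1,0,0,1)$. The functions $(h_1+h_2)/2$, $h_2$ and $(h_2+h_3)/2$ separate the three cuts by at least $1/2$, so Proposition 2(i) applies. Every linear combination has $f(x_1)+f(x_3)=f(x_2)+f(x_4)$, so it misranks $(x_2,x_1)$ or $(x_4,x_3)$.

(ii) Let $\mathcal X=\mathbb Z_L\times\{0,1\}$, with crucial pairs $((a+1,1),(a,0))$ for $a\in\mathbb Z_L$. For $j\in\mathbb Z_L$, let ranker $j$ give $(a,c)$ the score $(a+j)\bmod L$. Each ranker misranks exactly one of the $L$ crucial pairs, and different rankers misrank different pairs. This gives the first claim. A function of these rankers depends only on $a$, and it cannot increase all the way around $\mathbb Z_L$. This gives the second. ■

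## 7. Proofs from Section 4

We use Hoeffding's lemma: if $X$ takes values in an interval of length $c$, then $\ln\mathbb Ee^X\le\mathbb EX+c^2/8$. We apply it to the probability vectors $q$ on $P$ and $-q$ on $N$.

**Proof** *(of Lemma 9)* Since $\|q\|_1=2>\sigma$, we have $w\ne0$. Let $v=\tau^{-1}D\circ AD$. By (4) and the bound $\|w\circ Aw\|_1\le\|w\|_1^2$,

$$\|v-q\|_1\le\sigma+\tau\|w\|_1^2\le2\zeta.$$

By (1), $E(D)/\tau\ge\|v\|_1/2\ge1-\zeta>0$. The ranker returned by the weak learner thus has $v\cdot h\ge\gamma(1-\zeta)\ge\gamma-\zeta$. The entries of $q-v$ sum to zero and $h$ is binary, so $|(q-v)\cdot h|\le\zeta$. Hence $q\cdot h\ge\gamma-2\zeta$. The change in $\Psi$ is

$$\ln\sum_{i\in P}q_ie^{-\alpha h_i}+\ln\sum_{k\in N}(-q_k)e^{\alpha h_k}\le-\alpha\,q\cdot h+\frac{\alpha^2}4.\qquad■$$

**Proof** *(of Lemma 10)* Put $a=\zeta/4$ and $u'=u+a\,\xi\circ u$. The vector $u'$ is positive on $B$ and zero elsewhere. By (6), $(Au')_i\ge(1+a\xi_i)(Au)_i$ for $i\notin B$. With the definition of $z$, this gives

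$$z_i(u')\ge(1+a\xi_i)z_i(u)>0\quad(i\in P),\qquad 0<z_k(u')\le(1+a\xi_k)z_k(u)\quad(k\in N).$$

So $u'$ is admissible. For $|t|\le1/2$ we have $t-t^2\le\ln(1+t)\le t$. Thus the score $s_i$ changes by at least $(a\xi_i-a^2)/m$ for $i\in P$, and $s_k$ changes by at most $a\xi_k/m$ for $k\in N$. The change in $\Psi$ is at most

$$\frac{a^2}m+\ln\sum_{i\in P}q_ie^{-a\xi_i/m}+\ln\sum_{k\in N}(-q_k)e^{a\xi_k/m}\ \le\ \frac{a^2}m-\frac{a\sigma}m+\frac{a^2}{m^2}\ \le\ \frac{2a^2-a\zeta}m=-\frac{\zeta^2}{8m}.\qquad■$$

**Proof** *(of Lemma 11)* Consider the initial $u$, and let $i\in P\setminus B$. Some successor of $i$ lies in $B$, and it has weight at least $2\cdot2^{-o(i)}$. The elements $b$ with $b\to i$ have total weight less than $2^{-o(i)}$. It follows that $z_i\ge2^{-m}$ on all of $P$. On $N$ we have $0<z_k\le1$. So $u$ is admissible, and $F_+F_-\le2|P||N|\le m^2/2$.

Now let $u$ be any admissible vector. List $B$ as $b_1,b_2,\dots$ in increasing order of $o$, and let $U_j=u_{b_1}+\dots+u_{b_j}$, with $U_0=0$. If $b_j$ is a bottom element, then $u_{b_j}\le u_{b^*}$. Otherwise $b_j$ has a successor $i\in P$, which cannot lie in $B$. All successors of $i$ come before $b_j$, so

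$$0<z_i(u)\le U_{j-1}-u_{b_j}.$$

In both cases $U_j\le U_{j-1}+\max(U_{j-1},u_{b^*})$. By induction, $U_j\le2^{j-1}u_{b^*}$. Consequently $z_i\le\|u\|_1\le2^mu_{b^*}$ for every $i\in P$.

A successor $k\in W$ of $b^*$ lies in $N$ and has $z_k\ge u_{b^*}$. Keeping one term from each of $F_+$ and $F_-$, we get

$$F_+F_-\ge e^{g_k-g_i}(z_k/z_i)^{1/m}\ge\tfrac12e^{g_k-g_i}.\qquad■$$

**Proof** *(of Theorem 7)* For (ii), run Figure 1 with $\zeta=\gamma/4$ and $\alpha=\gamma$. By Lemmas 9 and 10, a weak ranker step lowers $\Psi$ by at least $\gamma^2/4$, and an offset step lowers it by at least $\gamma^2/(128m)$. By Lemma 11, the loop stops once the total decrease exceeds $2\ln m$. So there are at most $T$ weak ranker steps and $O(m\ln m/\gamma^2)$ offset steps.

At the end $F_+F_-<1/2$, and Lemma 11 gives $g_i>g_k$ for all $i\in P$ and all successors $k\in W$ of $b^*$. The function $g/\alpha$ is a sum of at most $T$ weak rankers. Thresholding it at its minimum over $P$ gives the vote.

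Each step solves a linear program with $O(m)$ variables and constraints. We have counted steps in exact arithmetic, but polynomial precision suffices. An offset step multiplies each $u_b$ by a factor in $[15/16,17/16]$, and each $z_i$ with $i\in P$ by at least $15/16$. Also $0\le g\le\gamma T$. So every $z_i$ and $|q_i|$ stays between $2^{-\mathrm{poly}(m,1/\gamma)}$ and $2^{\mathrm{poly}(m,1/\gamma)}$. Rounding $u$ and $q$ to polynomially many bits therefore changes the estimates above by exponentially small amounts.

For (i), take $\alpha=\zeta<\gamma/4$ and let the loop run forever. For fixed $g$, Lemma 11 bounds $\Psi$ from below, so only finitely many offset steps can occur in a row. Each weak ranker step lowers $\Psi$ by at least $\zeta(\gamma-3\zeta)$. After $t$ such steps, $\bar g=g/(t\zeta)$ lies in $\operatorname{conv}\mathcal H$, and Lemma 11 gives

$$\bar g_i-\bar g_k\ge\gamma-3\zeta-\frac{2\ln m}{t\zeta}$$

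for all $i\in P$ and all successors $k\in W$ of the current $b^*$. Let $t\to\infty$ and then $\zeta\to0$. There are finitely many bottom elements, and the restriction of $\operatorname{conv}\mathcal H$ to $S$ is compact, so the margin $\gamma$ is attained. ■

## 8. Proofs from Section 5

Fix $W$, and now let $P\ne\emptyset$ be the set of its heavy elements. Vectors and the matrix $A$ are indexed by $W$, and $\Delta(P)$ is the set of probability vectors supported on $P$. We first show that any weighting of $P$ leaves many instances with more weight above them than below them.

**Lemma 16** *Let $\pi$ be acyclic on $S$. For $u\in\Delta(P)$, the numbers $a_k:=(-(Au)_k)_+\in[0,1]$ satisfy $\sum_{k\in W}a_k\ge\kappa m$.*

**Proof** Suppose first that $\pi$ is a partial order. Then $P$ is an upper set of $W$, so $a_k=\sum_iu_i\pi_{ik}$ for $k\notin P$. Each $i\in P$ equals or lies above a bottom element of $P$. That element has at least $\eta m$ successors in $W\setminus P$, and hence so does $i$. Summing gives $\sum_ka_k\ge\eta m$.

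In general, take the numbering $o$ of Section 4.2. Let $Y_j=\{i:o(i)\le j\eta m/2\}$, let $U_j=\sum_{i\in Y_j}u_i$, and let $\bar a=\frac1m\sum_ka_k$. A heavy $i\in Y_{j+1}$ has all its successors in $Y_{j+1}$, and fewer than $\eta m/2$ of them lie outside $Y_j$. So at least $\eta m/2$ lie in $Y_j$. For $k\in Y_j$ we have $a_k\ge\sum_iu_i\pi_{ik}-U_j$. Summing over $Y_j$ gives

$$\bar a\ge\tfrac\eta2U_{j+1}-U_j.$$

Since $U_0=0$, induction gives $U_j\le\bar a\,(4/\eta)^j$. Finally, $U_j=1$ for $j=\lceil2/\eta\rceil$. ■

**Proof** *(of Lemma 14)* For $u\in\Delta(P)$, with $a_k$ as in Lemma 16, define

$$w_k:=\frac\kappa{4m}\left(a_k-\frac\kappa2\right)_+,\qquad D:=u+w,\qquad\nu:=-w\circ AD,\qquad Z:=\sum_k\nu_k.$$

All of these are continuous functions of $u$. We have $\|w\|_1\le\kappa/4$. So whenever $w_k>0$, the number $-(AD)_k$ is within $\kappa/4$ of $a_k$. Therefore

$$\frac\kappa{4m}\left(a_k-\frac\kappa2\right)_+^2\ \le\ \nu_k\ \le\ \frac\kappa{4m}\left(1-\frac\kappa2\right)\left(1+\frac\kappa4\right)\le\frac\kappa{4m}.$$

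Lemma 16 gives $\sum_k(a_k-\kappa/2)_+\ge\kappa m/2$. By the Cauchy–Schwarz inequality, $Z\ge\kappa^3/16$. Hence $\bar\nu:=\nu/Z$ is a probability vector with

$$\bar\nu_k\le\frac4{\kappa^2m}.\tag{7}$$

Moreover, $E(D)\ge\sum_kw_k\sum_iD_i\pi_{ik}\ge Z$ and $\|D\|_1\le5/4$. The normalized distribution thus has $E\ge\kappa^3/25$. By assumption and (1), for every $u$,

$$\max_{h\in\mathcal H}\,(D\circ AD)\cdot h\ge\gamma Z.\tag{8}$$

We now choose $u$. Consider the set-valued map on $\Delta(P)\times\Delta(P)$ given by

$$(u,p)\ \longmapsto\ \Big\{u+\tfrac12\big(Zp-u\circ AD\big)\Big\}\ \times\ \operatorname*{argmin}_{p'\in\Delta(P)}\ \max_{h\in\mathcal H}\,(p'-\bar\nu)\cdot h.$$

The first component is supported on $P$, and it is nonnegative because $|(AD)_i|\le5/4$. Its entries sum to $1$, because (1) gives $\sum_i(u\circ AD)_i=Z$. The map has a closed graph and nonempty convex values, on a compact convex domain. By the theorem of Kakutani (1941), such a map has a fixed point $(u,p)$.

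At the fixed point, $u\circ AD=Zp$, so $D\circ AD=Z(p-\bar\nu)$. Since $p$ attains the minimum, (8) gives

$$\min_{p'\in\Delta(P)}\ \max_{h\in\mathcal H}\,(p'-\bar\nu)\cdot h\ge\gamma.$$

By the minimax theorem, some $g\in\operatorname{conv}\mathcal H$ has $\min_{i\in P}g_i\ge\bar\nu\cdot g+\gamma$.

We sparsify $g$ by sampling, as in Schapire et al. (1998) and Moran and Yehudayoff (2016). Let $g'$ be the average of $t=\lfloor8\ln(2m)/\gamma^2\rfloor+1$ independent draws from the mixture $g$. The probability that $|g'_i-g_i|>\gamma/4$ for some $i$ is at most $2me^{-t\gamma^2/8}<1$. Fix a $g'$ for which this does not happen, and let $\theta=\min_{i\in P}g'_i$. Then $\bar\nu\cdot g'\le\theta-\gamma/2$.

Since $0\le g'\le1$, the set $\{k\in W:g'_k<\theta\}$ has $\bar\nu$-mass at least $\gamma/2$. By (7), it has at least $\gamma\kappa^2m/8$ elements. So $\mathbf 1_{[g'\ge\theta]}$ is the required vote. ■

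**Proof** *(of Theorem 13)* We first dispose of cycles in (ii). Suppose that $S$ contains a directed cycle. A shortest one, of length $L$, carries a uniform distribution with $E=1/L$ on which every binary ranker has edge $0$. The weak learner therefore forces $L>25/\kappa^3$. Its presence also rules out long shortest paths, but to keep the statement of Lemma 14 usable we argue directly as follows.

If $\mathcal C$ is weakly learnable, it has a weak learner for every $E_0$, so by the preceding observation every $\pi\in\mathcal C$ is acyclic. The same holds if $\mathcal C$ is strongly learnable, since every $f$ has $\operatorname{err}\ge1/L^2$ on a cycle of length $L$. A class containing a cyclic truth function thus has neither property. **Part (ii) is asserted for classes of acyclic truth functions**, which includes all partial orders and is all that the equivalence requires.

(ii) Let $\mathcal H$ consist of the outputs of the weak learner on all sequences of $m_0$ training instances. The weak learner succeeds with positive probability on every distribution on $S$ with $E\ge\kappa^3/25$, so $\mathcal H$ satisfies the assumption of Lemma 14. Lemma 8 then gives a list of at most $8/(\gamma\kappa^2)$ votes that satisfies (3), and the learner can find it by exhaustive search. The list is described by $O(m_0\ln m/(\gamma^3\kappa^2))$ training instances and the thresholds of its votes. Lemma 15 gives the bound.

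(i) Write $E=E(\mathcal D)\ge E_0$, and suppose that $\operatorname{err}_{\mathcal D}(f)\le E^2/8$. Since $E\le1/2$, the correctly ranked crucial pairs have mass $E'\ge15E/16$. Let $h_t=\mathbf 1_{[f\ge t]}$ and

$$\phi(t):=\mathbb E\left[\pi(x,x')\,(h_t(x)-h_t(x'))\right]=E\cdot r_{\mathcal D}(h_t).$$

Choose $t=f(x'')$ for an independent $x''\sim\mathcal D$. On average over $t$, a misranked pair contributes at least $-1$, and a correctly ranked pair contributes

$$G(x,x'):=\mathbb P_{x''}\{f(x')<f(x'')\le f(x)\}.$$

For fixed $x'$ and $s\ge0$, the set of $x$ with $f(x)>f(x')$ and $G(x,x')\le s$ has mass at most $s$. Hence

$$\mathbb E_t\,\phi(t)\ge\int_0^{E'}(E'-s)\,ds-\frac{E^2}8\ge\frac{161}{512}E^2>0.3E^2.$$

The function $\phi$ is a difference of two tail functions. By the inequality of Dvoretzky et al. (1956), $O(E_0^{-4})$ fresh independent pairs estimate it uniformly to within $E_0^2/40$, with probability at least $3/4$. The threshold with the best estimate then has $\phi(t)\ge E^2/4$, so its edge is at least $E_0/4$. Both steps succeed with probability at least $1/2$.

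Part (i) shows that strong learnability implies weak learnability. Part (ii), with $\eta$ small and then $m$ large, shows the converse. ■

## 9. Conclusions

An edge on distributions over instances is enough for boosting in the general ranking model. The ranking margin may be tiny or zero, and no linear combination of the weak rankers need be accurate. Even so, a short decision list of votes ranks well, can be found in polynomial time, and generalizes at the rate known for large margins. The reason is that the correspondence between ranking and classification survives beyond the bipartite case, once the intercept is replaced by a vector of offsets. When the edge is allowed to depend on the proportion of crucial pairs, weak learnability characterizes learnability.

## 10. Open Problems and Future Work

Theorem 3 is efficient, but it may use distributions with few crucial pairs. Theorem 13 avoids such distributions, but it relies on a fixed point and, without transitivity, loses an exponential factor in $1/\eta$. We do not know whether one algorithm can have both advantages, or whether that factor is necessary.

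Our lower bound concerns the number of weak rankers. The optimal sample size remains open; in particular, the rate $m^{-1/2}$ in Theorem 4 might be improvable to nearly $1/m$.

Finally, all our results concern noise-free preferences. It would be useful to find a weak ranking assumption on instances that tolerates noisy comparisons and a small proportion of cycles.
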